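# Best-of-Both-Worlds Posted Pricing at Every Level of Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who posts prices and observes only whether each buyer purchases can guarantee regret $\widetilde O(\sqrt T)$ against i.i.d. buyers with smooth demand, and $\widetilde O(T^{2/3})$ against arbitrary buyers (Kleinberg and Leighton, 2003). These rates come from different algorithms. We show that one algorithm attains both, along with the optimal rate at every point between them. If an unknown number $C$ of the $T$ buyers are arbitrary, its regret against the best fixed price is
$$O\Big(\sqrt{T\log T}+\big(TC\log(eT/C)\big)^{1/3}\Big).$$
We prove that $\Omega(\sqrt T+(TC)^{1/3})$ is unavoidable even when $C$ is known, and that a logarithmic overhead is necessary when it is not. Without smoothness, the same algorithm has regret $\widetilde O(\sqrt T)$ for every distribution with a monotone hazard rate. For regular distributions, no algorithm attains both classical rates, and we determine the trade-off between them. Our method runs a bandit algorithm on nested price grids and charges a fictitious fee for using the finer ones.

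## 1 Introduction

Posted pricing is a basic model of learning from limited feedback. In each round a seller names a price, a buyer with a private valuation accepts or declines, and the seller sees only that decision. Kleinberg and Leighton (2003) determined the regret of this problem, up to logarithmic factors, in two regimes. It is $\sqrt T$ when valuations are i.i.d. and the revenue curve has a smooth, nondegenerate peak. It is $T^{2/3}$ when valuations are arbitrary.

The two regimes call for different discretizations. The stochastic algorithm uses about $T^{1/4}$ prices, a grid on which arbitrary buyers can cause a rounding loss of $T^{3/4}$. The adversarial algorithm uses about $T^{1/3}$ prices. On that grid, even a bandit algorithm that adapts to stochastic rewards pays about $\min\{Td^2,T^{1/3}/d\}$ for the prices at distance $d$ from the peak, which can be as large as $T^{5/9}$. The adaptive discretization of Podimata and Slivkins (2021) keeps the adversarial rate and guarantees $\widetilde O(T^{3/5})$ at a quadratic peak.

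To our knowledge, the following question has remained open: *can one pricing algorithm be optimal against both stochastic and adversarial buyers, and against every mixture of the two, without being told which it faces?*

**Contributions.** We resolve this question for smooth demand and identify how far the answer extends. Table 1 summarizes the bounds.

- For smooth demand with contamination level $C\in[0,T]$, we achieve regret $\widetilde O(\sqrt T+(TC)^{1/3})$ (Section 3). The algorithm knows neither $C$, nor $T$, nor the smoothness constants.
- The same algorithm achieves $\widetilde O(\sqrt T)$ for distributions with a monotone hazard rate (MHR), whose revenue curves may have kinks and jumps (Section 4). The constant depends only on the optimal per-round revenue $r^\star$.
- The first bound is optimal for every $C$, and neither of its logarithmic factors can be removed while keeping the other term (Section 5).
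- For regular distributions, worst-case regret $R$ forces stochastic regret $\Omega(T^2/R^2)$, and this trade-off is tight. Thus the MHR and regular classes, which both admit $\widetilde O(\sqrt T)$ regret, separate once robustness is required.

**Table 1.** Regret bounds, omitting logarithmic factors. Each upper-bound row describes one algorithm.

| Demand | Reference | i.i.d. | Contamination $C$ | Arbitrary |
|---|---|---|---|---|
| smooth | Kleinberg and Leighton (2003) | $\sqrt T$ | – | – |
| any | Kleinberg and Leighton (2003) | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| smooth | Podimata and Slivkins (2021) | $T^{3/5}$ | instance-dependent | $T^{2/3}$ |
| smooth, concave | Chen and Wang (2023) | $\sqrt T$ | $\sqrt T+C$ | – |
| smooth | **Theorem 3.1** | $\sqrt T$ | $\sqrt T+(TC)^{1/3}$ | $T^{2/3}$ |
| smooth | **Theorem 5.1 (lower bound)** | $\sqrt T$ | $\sqrt T+(TC)^{1/3}$ | $T^{2/3}$ |
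| MHR | **Theorem 4.1** | $\sqrt T$ | $\sqrt T+\min\{C,T^{2/3}\}$ | $T^{2/3}$ |
| regular | **Theorems 4.3 and 5.3**, $a\in[\frac12,\frac23]$ | $T^a$ | – | $T^{1-a/2}$ |

**Related work.** For finitely many arms, best-of-both-worlds guarantees go back to Bubeck and Slivkins (2012), and corruption robustness to Lykouris et al. (2018). We use the Tsallis-INF algorithm of Zimmert and Seldin (2021) and the self-bounding technique developed there and by Wei and Luo (2018). Kang et al. (2023) study corrupted Lipschitz bandits, with zooming-type rates in the uncorrupted case.

In pricing, the closest work is that of Chen and Wang (2023). They allow outlier customers, as well as inventory constraints, which we do not treat. Their benchmark is defined by the typical customers, and their bound is linear in $C$. We compete with the best fixed price on the actual sequence. This is the benchmark of adversarial pricing, and it permits a sublinear dependence on $C$. Kalupahana et al. (2026) consider corrupted feedback about a single fixed valuation. Singla and Wang (2024) obtain $\widetilde O(\sqrt T)$ for uncontaminated regular distributions. Dai et al. (2026) obtain $\widetilde O(\sqrt T)$ against arbitrary buyers in a more informative two-choice model.

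Our other ingredients also have precedents. Lattimore (2015) and Foster et al. (2020) bias arms to redistribute regret among them. Geometric grids around a point appear in convex bandits (Bubeck et al., 2015). Liu et al. (2026) recenter such grids across doubling epochs, and prove a bound of the form $\sqrt T+(TC)^{1/3}$ for online calibration. Our lower bounds combine the perturbations of Kleinberg and Leighton (2003) with the argument by which Locatelli and Carpentier (2018) and Hadiji (2019) show that adapting to smoothness generally has a polynomial cost.

## 2 Preliminaries

**Notations.** A distribution $D$ on $[0,1]$ has demand $S(p)=\Pr_{v\sim D}[v\ge p]$ and revenue $r(p)=pS(p)$. The revenue is upper semicontinuous, so it has a maximizer $p^\star$. We write $r^\star=r(p^\star)$ and $\Delta(p)=r^\star-r(p)$. Since $S$ is nonincreasing, every revenue curve satisfies
$$r(p)-r(p-w)\le w\qquad(0\le w\le p).\tag{1}$$

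**Problem setup.** An adversary fixes distributions $D_1,\dots,D_T$ with revenue curves $r_1,\dots,r_T$, where $T\ge2$. In round $t$ the seller posts $p_t\in[0,1]$, a valuation $v_t\sim D_t$ is drawn independently, and the seller observes $\mathbb 1\{v_t\ge p_t\}$. The regret is
$$\mathrm{Reg}=\max_{u\in[0,1]}\mathbb E\sum_{t=1}^T\big(r_t(u)-r_t(p_t)\big).$$
Taking each $D_t$ to be a point mass gives an arbitrary sequence of valuations.

**Contamination measure.** The sequence is a *$C$-contamination of $D$* if $D_t=(1-c_t)D+c_tQ_t$ for arbitrary distributions $Q_t$ and weights $c_t\in[0,1]$ with $\sum_tc_t\le C$. For example, any $C$ buyers may be arbitrary while the rest are drawn from $D$. With $\Delta$ the gap function of $D$, all prices $u,p$ satisfy
$$\big|\,r_t(u)-r_t(p)-(\Delta(p)-\Delta(u))\,\big|\le 2c_t.\tag{2}$$

**Demand classes.** Let $\alpha\in(0,1]$ and $\beta\ge1$. We call $D$

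- *$\alpha$-peaked* if $\Delta(p)\ge\alpha(p-p^\star)^2$ for all $p$;
- *$(\alpha,\beta)$-smooth* if it is $\alpha$-peaked and $r(p)-r(p-w)\le\beta w(|p-p^\star|+w)$ whenever $0\le w\le p\le 1$;
- *regular* if $1/S$ is convex, with $1/0=\infty$;
- *MHR* if $\log S$ is concave.

For distributions with densities, the last two conditions say that the virtual value and the hazard rate, respectively, are nondecreasing. MHR distributions are regular, since $1/S=e^{-\log S}$.

Kleinberg and Leighton assume a unique maximizer $p^\star\in(0,1)$ with $r''(p^\star)<0$. This implies $(\alpha,\beta)$-smoothness for some constants. Near $p^\star$, use Taylor expansion and the mean value theorem. Away from $p^\star$, use upper semicontinuity and (1).

## 3 Achieving $\mathrm{Reg}=\widetilde O(\sqrt T+(TC)^{1/3})$

**High-level idea.** Suppose we offer a grid of spacing $w$ and subtract a fee $h$ from the reward of each of its prices. At a quadratic peak, the cost of exploring this grid is about
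$$\sum_{k\in\mathbb Z}\frac1{h+(kw)^2}\approx\frac1{w\sqrt h}.$$
The fee $h=1/(Tw^2)$ therefore makes the grid cost $\sqrt T$, for any spacing $w\le T^{-1/4}$.

Under contamination, the best price lies within about $\sqrt{C/T}$ of the peak. Rounding it to the grid loses about $w\sqrt{TC}$, and competing with the rounded price costs $Th=1/w^2$ in fees. These balance at $(TC)^{1/3}$. Since every grid is cheap to offer, we offer all of them and choose $w$ only in the analysis.

**General framework with fees.** A *tariff* for an epoch consists of spacings $w_0\le\dots\le w_L\le1$, all powers of two, and fees $F_0\ge\dots\ge F_L>0$. The grids $G_\ell=\{0,w_\ell,\dots,1-w_\ell\}$ are nested. The *level* of $p\in G_0$ is $\mathrm{lev}(p)=\max\{\ell:p\in G_\ell\}$.

> **Algorithm 1.** Set $z_1=1$. For epoch $m=1,2,\dots$, of length $n=2^m$:
>
> 1. Let $\mathcal P$ be the set of integer powers of $\gamma=15/16$ in $[\gamma/n,n]$. The *free arms* are
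> $$A=\Big(\mathcal P\cup\big\{(1/z_m\pm g)^{-1}:g\in\mathcal P\big\}\Big)\cap(0,1],$$
> omitting undefined values. The *paid arms* are the prices in $G_0$. A price in both sets counts as two arms.
> 2. Put $h_{t,\ell}=F_\ell/\sqrt{tn}$. The fee $s_t(i)$ is $\min\{1,h_{t,\mathrm{lev}(i)}\}$ for a paid arm and $0$ for a free arm.
> 3. In round $t=1,\dots,n$ of the epoch, draw $p_t$ from the distribution
> $$x_t=\arg\min_x\ \Big\langle x,\sum_{\tau<t}\hat y_\tau\Big\rangle-2\sqrt t\sum_i\sqrt{x_i}.$$
> Here $\hat y_{t,i}=y_{t,i}\mathbb 1\{p_t=i\}/x_{t,i}$ estimates the loss $y_{t,i}=1-i\,\mathbb 1\{v_t\ge i\}+s_t(i)$.
> 4. Let the next *anchor* $z_{m+1}$ be the price posted in a uniformly random round of this epoch.

There are $O(m)$ free arms, and they are needed only in Section 4. The *default tariff* is
$$w_\ell=2^{\ell-\lceil m/3\rceil},\qquad F_\ell=\frac{\ell+1}{w_\ell^2},\qquad L=\max\{\ell:w_\ell\le(m/n)^{1/4}\}.$$

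**Theorem 3.1.** *On every $C$-contamination of an $(\alpha,\beta)$-smooth distribution, Algorithm 1 with the default tariff has*
$$\mathrm{Reg}=O\Big(\sqrt{T\log T}+\big(TC\log(eT/C)\big)^{1/3}\Big).$$
*The constant depends only on $\alpha$ and $\beta$, and the second term is zero when $C=0$. On every sequence, $\mathrm{Reg}=O(T^{2/3})$ with an absolute constant.*

**Proof sketch.** Fix an epoch, possibly cut short by the horizon, and condition on the history before it. Summing over its rounds, write
$$\mathrm{Reg}_m(u)=\mathbb E\sum_t\big(r_t(u)-r_t(p_t)\big),\qquad \Gamma_m=\mathbb E\sum_t\Delta(p_t),\qquad C_m=\sum_tc_t.$$
The seller never actually pays the fees, so they enter the regret with a negative sign. This gives the following bound.

**Lemma 3.2.** *Suppose $\Delta(p)\ge\alpha(p-p^\star)^2$ for some $\alpha\ge0$. For every tariff, level $\ell$, number $\lambda\ge0$ and arm $u\in G_\ell\cup A$,*
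$$\mathrm{Reg}_m(u)\le\lambda\Gamma_m+4F_\ell+O\Big(\sqrt{n|A|}+\frac m{w_0}+\sum_{j\le\ell}\Lambda_j\Big),$$
*where the constant is absolute and*
$$\Lambda_j=\min\Big\{\frac n{w_jF_j},\ \frac n{F_j}+\sqrt{\frac n{\lambda\alpha w_j^2F_j}}\Big\}.$$
*If $u\in A$ and $\ell=L$, the term $4F_\ell$ can be dropped.*

By (2), $\Gamma_m$ exceeds the epoch's regret by at most $2C_m$. So the term $\lambda\Gamma_m$ can be absorbed at a cost of $O(\lambda C_m)$. Under the default tariff, each level costs about $\sqrt{n/\lambda}$. Optimizing $\lambda$ gives $(nC_m)^{1/3}$, the same order as the rounding loss. Appendix A contains the full proof.

## 4 Achieving $\mathrm{Reg}=\widetilde O(\sqrt T)$ without Smoothness

If the revenue curve has a kink at its peak, the seller must locate $p^\star$ to precision about $T^{-1/2}$. This is finer than every paid grid, and the free arms supply the missing precision.

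**Theorem 4.1.** *On every $C$-contamination of a regular, $\alpha$-peaked distribution, Algorithm 1 with the default tariff has*
$$\mathrm{Reg}=O\Big(\min\Big\{\sqrt{(T\log T)/\alpha}+C,\ T^{2/3}\Big\}\Big).$$
*Every MHR distribution with $r^\star>0$ satisfies the hypothesis with $\alpha=r^\star/(2e)$.*

**Analysis.** Regularity makes $1/r$ a convex function of $1/p$. A geometric grid in that coordinate therefore contains a price much better than its center.

**Lemma 4.2.** *If $D$ is regular, some free arm $u$ of epoch $m$ has $\Delta(u)\le\Delta(z_m)/8+3/n$.*

The anchor's expected gap is the average gap of the preceding epoch. Hence Lemmas 3.2 and 4.2 give a contracting recursion for $\mathbb E\Gamma_m$. With a different tariff, the recursion also covers regular distributions that are not peaked. The proofs are in Appendix B.

**Theorem 4.3.** *For each $a\in[\frac12,\frac23]$, there is a tariff with which Algorithm 1 has regret $O(T^a+\sqrt{T\log T})$ on every i.i.d. regular instance and $O(T^{1-a/2})$ on every sequence. Both constants are absolute.*

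## 5 Lower Bounds

The following statements apply to every randomized algorithm, even one that knows $T$. Let $R(C)$ be the algorithm's worst regret over $C$-contaminations of $(\frac12,3)$-smooth distributions.

**Theorem 5.1.** *For every $C\in[0,T]$, we have $R(C)=\Omega(\sqrt T+(TC)^{1/3})$, even if the algorithm knows $C$.*

**Theorem 5.2.** *Let $T$ be sufficiently large and $0<\kappa\le\log T$. If $R(C)\le\kappa(TC)^{1/3}$ for all $C\in[T^{3/4},T]$, then*
$$R(0)=\Omega\big(\kappa^{-3/2}\sqrt T\log T\big).$$

Theorem 3.1 meets this bound, with $\kappa=\Theta(\log^{1/3}T)$ and $R(0)=O(\sqrt{T\log T})$. In particular, no algorithm achieves $O(\sqrt T+(TC)^{1/3})$ for all $C$ at once.

The next two results show the role of our assumptions. Regularity alone does not allow both endpoint rates, and the MHR condition alone does not allow the interpolation.

**Theorem 5.3.** *If the regret is at most $R\le T/4096$ on every sequence, then it is $\Omega(T^2/R^2)$ on some i.i.d. regular instance with $r^\star\ge1/5$.*

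**Theorem 5.4.** *Let $0<C\le T/192$, and consider MHR distributions with $r^\star\ge1/4$. If the regret is at most $3C^2/(16T)$ on all their $C$-contaminations, then it is $\Omega((T/C)^3)$ on one of them without contamination.*

For instance, regret $\widetilde O(\sqrt T)$ on these MHR distributions forces regret $\widetilde\Omega(T^{2/3})$ at some $C\le T^{5/6}$, where $(TC)^{1/3}\le T^{11/18}$.

**Proof sketch.** Moving a little probability to the right end of a short interval creates a profitable price that can be detected only from inside that interval. A robust seller must search every interval where such a price could be hidden. We choose instances on which this search takes either too many rounds or too much revenue. In Theorem 5.2, different contamination levels require searches at different distances from the peak, so their costs add. See Appendix C.

## 6 Conclusion and Future Work

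For smooth demand, the minimax regret of posted pricing at contamination level $C$ is $\widetilde\Theta(\sqrt T+(TC)^{1/3})$, and one algorithm attains it for all $C$. Both endpoint rates remain simultaneously attainable for MHR distributions, but not for regular ones.

We have not determined the optimal dependence on intermediate $C$ for these two nonsmooth classes, or whether the dependence on $r^\star$ in Theorem 4.1 can be removed. Our bounds hold in expectation against an oblivious adversary. High-probability bounds, and adversaries that see a valuation before replacing it, need a separate analysis.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Technical Lemmas

We include a proof of the standard Tsallis-INF bound in the form we need. Let $H(x)=\sum_i\sqrt{x_i}$.

**Lemma A.1.** *Over any prefix of an epoch, every arm $u$ satisfies*
$$\mathbb E\sum_t(y_{t,p_t}-y_{t,u})\le6\,\mathbb E\sum_tH(x_t)/\sqrt t.$$

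*Proof.* Let $\Phi_t$ be the objective minimized by $x_t$. Put $V_t=\min_x\{\Phi_t(x)+\langle x,\hat y_t\rangle\}$ and $V_0=0$. Since $\sqrt t-\sqrt{t-1}\le1/\sqrt t$,
$$\Phi_t(x_t)\ge V_{t-1}-2H(x_t)/\sqrt t.$$
The minimizer $x_t$ lies in the relative interior of the simplex. For any distribution $x$, with $\delta_i=\sqrt{x_{t,i}}-\sqrt{x_i}$, first-order optimality gives
$$\Phi_t(x)-\Phi_t(x_t)=\sqrt t\sum_i\delta_i^2/\sqrt{x_{t,i}}.$$
Also $x_{t,i}-x_i\le2\sqrt{x_{t,i}}\,\delta_i$ and $\hat y_t\ge0$. Optimizing each $\delta_i$ separately yields
$$V_t\ge V_{t-1}+\langle x_t,\hat y_t\rangle-\frac1{\sqrt t}\Big(2H(x_t)+\sum_ix_{t,i}^{3/2}\hat y_{t,i}^2\Big).$$
Sum over $t$, and note that the last $V_t$ is at most $\sum_t\hat y_{t,u}$. The estimates are unbiased. Since $y_{t,i}\in[0,2]$, the conditional expectation of $x_{t,i}^{3/2}\hat y_{t,i}^2$ is at most $4\sqrt{x_{t,i}}$. Taking expectations proves the claim. ∎

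**Proof of Lemma 3.2.** Substituting the definition of the losses into Lemma A.1 gives
$$\mathrm{Reg}_m(u)\le\sum_ts_t(u)+\mathbb E\sum_t\sum_i\Big(6\sqrt{x_{t,i}/t}-s_t(i)x_{t,i}\Big).$$
The first sum is at most $\sum_th_{t,\ell}\le2F_\ell$, and it vanishes for a free arm. By Cauchy–Schwarz, the free arms contribute at most $12\sqrt{n|A|}$ to the second sum.

For a paid arm $i$, let $j(i)=\min\{\mathrm{lev}(i),\ell\}$, so that $i\in G_{j(i)}$. Define
$$g_{t,i}=\min\{1,h_{t,j(i)}\}+\lambda\Delta(i).$$
Then $-s_t(i)\le-g_{t,i}+\lambda\Delta(i)+h_{t,\ell}$, and the last term is unnecessary if $\ell=L$. Weighted by $x_{t,i}$ and summed, the last two terms contribute at most $\lambda\Gamma_m+2F_\ell$ in expectation.

For the remaining terms, use $6\sqrt{x/t}-gx\le9/(tg)$. They total at most
$$\sum_t\frac9t\Big(|G_0|+\sum_{j\le\ell}\sum_{p\in G_j}\frac1{h_{t,j}+\lambda\Delta(p)}\Big).$$
The innermost sum is at most $1/(w_jh_{t,j})$. Separating the grid point nearest to $p^\star$ on each side and comparing the rest with an integral, it is also at most
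$$\frac2{h_{t,j}}+\frac{\pi}{w_j\sqrt{\lambda\alpha h_{t,j}}}.$$
The lemma now follows from $|G_0|=1/w_0$ and
$$\sum_{t\le n}\frac1t\le2m,\qquad\sum_{t\le n}\frac1{t\,h_{t,j}}\le\frac{2n}{F_j},\qquad\sum_{t\le n}\frac1{t\sqrt{h_{t,j}}}\le4\sqrt{\frac n{F_j}}.\qquad∎$$

For the default tariff, $L\le m$ and $\frac12(m/n)^{1/4}<w_L\le(m/n)^{1/4}$. Hence each of $F_L$, $m/w_0$, $\sqrt{n|A|}$ and $\sum_jnw_j^2$ is $O(\sqrt{nm})$. Moreover,
$$\sum_{j\le\ell}\Lambda_j\le\sum_{j\le\ell}\Big(nw_j^2+\sqrt{\frac{n}{\lambda\alpha(j+1)}}\Big)=O\Big(\sqrt{nm}+\sqrt{\frac{n(\ell+1)}{\lambda\alpha}}\Big).\tag{3}$$

### A.2 Proof of Theorem 3.1

Constants in this proof may depend on $\alpha$ and $\beta$. Fix an epoch in which $n'\le n$ rounds are played. Let $u^\star$ maximize $\sum_tr_t$ over these rounds, and write $\mathrm{Reg}_m=\mathrm{Reg}_m(u^\star)$.

**Rounding the comparator.** Comparing $u^\star$ with $p^\star$ gives $(n'-C_m)\Delta(u^\star)\le C_m$. Therefore
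$$(n'-C_m)\,|u^\star-p^\star|\le\sqrt{nC_m/\alpha}.$$
Round $u^\star$ down to $u\in G_\ell$. Applying smoothness to $D$ and (1) to each $Q_t$,
$$\sum_t\big(r_t(u^\star)-r_t(u)\big)\le\beta w_\ell\sqrt{nC_m/\alpha}+\beta nw_\ell^2+C_mw_\ell=O\big(w_\ell\sqrt{nC_m}+nw_\ell^2\big).$$

**Self-bounding.** By (2), $\Gamma_m\le\mathrm{Reg}_m(p^\star)+2C_m\le\mathrm{Reg}_m+2C_m$. Insert this into Lemma 3.2 with $\lambda\in(0,\frac12]$, add the rounding loss, and rearrange. For every tariff and level,
$$\mathrm{Reg}_m=O\Big(w_\ell\sqrt{nC_m}+nw_\ell^2+F_\ell+\lambda C_m+\sqrt{n|A|}+\frac m{w_0}+\sum_{j\le\ell}\Lambda_j\Big).\tag{4}$$
For the default tariff, (3) turns this into
$$\mathrm{Reg}_m=O\Big(\sqrt{nm}+w_\ell\sqrt{nC_m}+F_\ell+\lambda C_m+\sqrt{n(\ell+1)/\lambda}\Big).$$

**Choosing $\ell$ and $\lambda$.** If $C_m=0$, take $\ell=L$ and $\lambda=\frac12$ to get $O(\sqrt{nm})$. Otherwise put
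$$k=\ln(en/C_m),\qquad B=(nC_mk)^{1/3},\qquad\bar w=k^{1/3}(nC_m)^{-1/6}.$$
We have $w_0\le\bar w\le2k^{1/3}(n/C_m)^{1/6}w_0$. Let $\ell\le L$ be the largest level with $w_\ell\le\bar w$. Then $\ell+1=O(k)$ and $w_\ell\sqrt{nC_m}\le B$.

If $\ell<L$, then $w_\ell>\bar w/2$ and $F_\ell=O(B)$. If $\ell=L$, then $F_\ell=O(\sqrt{nm})$. Finally, the choice
$$\lambda=\min\big\{\tfrac12,\ (n(\ell+1)/C_m^2)^{1/3}\big\}$$
makes the last two terms $O(\sqrt{nm}+B)$. Thus $\mathrm{Reg}_m=O(\sqrt{nm}+B)$.

**Summing over epochs.** We have $\mathrm{Reg}\le\sum_m\mathbb E\,\mathrm{Reg}_m$. The epoch lengths double and are at most $2T$, and $x\ln(eT/x)$ is nondecreasing on $[0,T]$. The first claim follows by summing a geometric series. For the second claim, every sequence is a $T$-contamination of the uniform distribution, which is $(1,2)$-smooth. ∎

**Remark.** The two endpoints alone can be attained without logarithms. Use no free arms and the tariff $w_0=2^{-\lceil m/3\rceil}$, $w_1=2^{-\lceil m/4\rceil}$, $F_\ell=w_\ell^{-2}$. Then (4) with $(\ell,\lambda)=(1,\frac12)$ gives $O(\sqrt T)$ for uncontaminated smooth demand. With $(\ell,\lambda)=(0,\frac12n^{-1/3})$, it gives $O(T^{2/3})$ on every sequence.

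## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

For every $x\in[1/n,n]$, the set $\mathcal P$ meets $[\gamma x,x]$. Write $z=z_m$. If $r^\star\le2/n$, any free arm works. So assume $p^\star\ge r^\star>2/n$.

If $r(z)<r^\star/2$, take $u\in\mathcal P\cap[\gamma p^\star,p^\star]$. Then $r(u)\ge\gamma r^\star$, so $\Delta(u)\le r^\star/16\le\Delta(z)/8$.

Otherwise $z\ge r(z)\ge r^\star/2>1/n$, and $x=|1/p^\star-1/z|$ is at most $n$. There are two cases.

**Case 1: $x<1/n$.** Take $g\in\mathcal P\cap[1/n,1/(\gamma n)]$ and $u=(1/z+g)^{-1}$. Then
$$0\le p^\star-u\le1/u-1/p^\star\le3/n,$$
and (1) gives $\Delta(u)\le3/n$.

**Case 2: $x\ge1/n$.** Move from $1/z$ toward $1/p^\star$ by some $g\in\mathcal P\cap[\gamma x,x]$. This gives a free arm $u$ with $1/u=(1-\tau)/p^\star+\tau/z$ and $0\le\tau\le1/16$. The function $\xi\mapsto1/r(1/\xi)=\xi/S(1/\xi)$ is convex, being a perspective of $1/S$. Hence
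$$\frac1{r(u)}-\frac1{r^\star}\le\tau\Big(\frac1{r(z)}-\frac1{r^\star}\Big).$$
It follows that $\Delta(u)\le\tau\Delta(z)\,r(u)/r(z)\le\Delta(z)/8$. ∎

### B.2 Proof of Theorem 4.1

Let $u$ be the arm from Lemma 4.2. Apply Lemma 3.2 with $\ell=L$ and $\lambda=\frac12$. By (2) and (3),
$$\Gamma_m-n\Delta(u)-2C_m\le\mathrm{Reg}_m(u)\le\tfrac12\Gamma_m+O\big(\sqrt{nm/\alpha}\big).$$
For $m\ge2$, the choice of anchor gives $\mathbb E\Delta(z_m)=2\,\mathbb E\Gamma_{m-1}/n$. Consequently,
$$\mathbb E\Gamma_m\le\tfrac12\mathbb E\Gamma_{m-1}+4C_m+O\big(\sqrt{nm/\alpha}\big).\tag{5}$$
Since $\Gamma_1\le2$, summing gives $\sum_m\mathbb E\Gamma_m=O(C+\sqrt{(T\log T)/\alpha})$. By (2), the regret exceeds this sum by at most $2C$. The bound $O(T^{2/3})$ is part of Theorem 3.1.

Now let $D$ be MHR with $r^\star>0$. For $\tau\in(0,1)$, put $p_\tau=p^\star+\tau(p-p^\star)$. Concavity of $\log S$ and optimality of $p^\star$ give
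$$\tau\ln\frac{S(p)}{S(p^\star)}\le\ln\frac{S(p_\tau)}{S(p^\star)}\le-\ln\frac{p_\tau}{p^\star}.$$
Dividing by $\tau$ and letting $\tau\to0$ yields $r(p)\le r^\star xe^{1-x}$, where $x=p/p^\star$. Furthermore,
$$1-xe^{1-x}=\int_1^x(s-1)e^{1-s}\,ds\ge\frac{\min\{1,(x-1)^2\}}{2e}\ge\frac{(p-p^\star)^2}{2e}.\tag{6}$$
Hence $D$ is $r^\star/(2e)$-peaked. ∎

### B.3 Proof of Theorem 4.3

Use a single level, with $w_0=2^{-\lceil am/2\rceil}$ and $F_0=nw_0$. Then $\Lambda_0\le w_0^{-2}=O(n^a)$ without any peakedness assumption, and $m/w_0=O(\sqrt{nm})$.

For an i.i.d. regular instance, the comparator from Lemma 4.2 is free, so Lemma 3.2 has no $F_0$ term. The derivation of (5) gives
$$\mathbb E\Gamma_m\le\tfrac12\mathbb E\Gamma_{m-1}+O(n^a+\sqrt{nm}).$$

For an arbitrary sequence, rounding the comparator down to $G_0$ costs at most $nw_0$ by (1). Lemma 3.2 with $\lambda=0$ then bounds the epoch's regret by $O(nw_0+n^a+\sqrt{nm})$. This is $O(n^{1-a/2})$ because $a\le\frac23$. Summing over epochs proves both claims. ∎

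## C Omitted Proofs in Section 5

### C.1 Technical Lemma

All instances in this appendix are i.i.d. We use Pinsker's inequality, the chain rule for KL divergence, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Let $I\subset[\frac14,1]$ be a left-open, right-closed interval of length $d$. Let $\rho,h>0$ satisfy $\rho d\ge64h$. Suppose that, on $I$,

- $D$ dominates $\rho$ times Lebesgue measure,
- $\Delta\le h$, and
- $\frac18\le S\le\frac78$.

Choose $N=\lfloor\rho d/(8h)\rfloor\ge8$ disjoint cells $I_i=(l_i,l_i+8h/\rho]\subset I$. The *perturbation* $D^{(i)}$ removes density $\rho$ from $I_i$ and places the removed mass $8h$ at the cell's right endpoint.

**Lemma C.1.** *If the regret is at most $hT/4$ on every perturbation, then under $D$ the expected number of prices posted in $I$ is at least $c_0\rho d/h^3$, where $c_0=1/38400$.*

*Proof.* The demand of $D^{(i)}$ equals $S$ outside $I_i$. On $I_i$ it equals $S(p)+\rho(p-l_i)$. This lies in $[\frac18,\frac78]$, since it is at most $\Pr_D[v>l_i]$.

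Under $D^{(i)}$, the right endpoint of $I_i$ earns at least $r^\star-h+\frac14\cdot8h=r^\star+h$, while prices outside $I_i$ earn at most $r^\star$. Let $\tau_i$ count the prices posted in $I_i$. The hypothesis therefore gives $\mathbb E_{D^{(i)}}\tau_i\ge3T/4$.

At least $N/2$ cells have $\mathbb E_D\tau_i\le T/4$. For each of them, the laws $P$ and $P_i$ of the history under $D$ and $D^{(i)}$ are at total variation distance at least $\frac12$. Thus
$$\tfrac12\le\mathrm{KL}(P,P_i)\le\tfrac{64}{7}(8h)^2\,\mathbb E_D\tau_i\le600h^2\,\mathbb E_D\tau_i.$$
Sum over these cells and use $N\ge\rho d/(16h)$. ∎

### C.2 Proof of Theorem 5.1

**The term $\sqrt T$.** We use an uninformative price, as in Broder and Rusmevichientong (2012). Let $\delta=T^{-1/4}/8$. Consider the demands $S_j(p)=\frac38-\theta_j(p-\frac34)$ on $(0,1]$, with $\theta_0=\frac12$ and $\theta_1=\frac12+\delta$. Both take values in $[\frac18,\frac78]$ and are $(\frac12,3)$-smooth. Their optimal prices are $p_0^\star=\frac34$ and $p_1^\star\le\frac34-\frac\delta2$, so $\Delta_0+\Delta_1\ge\delta^2/32$ everywhere.

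We have $\mathrm{kl}(S_0(p),S_1(p))\le20\delta^2\Delta_0(p)$. If the regret on the first instance is at most $\sqrt T$, the two laws of the history are therefore within total variation distance $\frac12$. The two regrets then sum to at least $T\delta^2/64=\Omega(\sqrt T)$.

**The term $(TC)^{1/3}$.** We may assume that $C/\sqrt T$ exceeds a sufficiently large constant. Put $\varepsilon=C/(2T)$, $d=\sqrt\varepsilon/8$ and $k(p)=(1-2p)^2/(4p)$. Let $\bar p$ be $p$ clipped to $[\frac12-2d,\frac12]$. Define $D$ by
$$S(p)=(1-\varepsilon)\big(1-p+k(\bar p)\big),\qquad p\in(0,1].$$
The function $k(\bar p)$ is nonincreasing and at most $16d^2\le\varepsilon$. Hence $D=(1-\varepsilon)\,\mathrm{Unif}[0,1]+\varepsilon Q$ for a distribution $Q$, whose leftover mass sits at zero.

Since $p(1-p+k(p))=\frac14$ and $k(\bar p)\le k(p)$, we have $\Delta=0$ on $I=(\frac12-2d,\frac12-d]$. On this interval $S\in[\frac14,\frac78]$, and $\varepsilon Q$ has density $(1-\varepsilon)(\frac1{4p^2}-1)\ge2d$.

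Take $\rho=2d$ and $h=(c_0\rho d/(2T))^{1/3}$. Our assumption on $C$ ensures $\rho d\ge64h$. The perturbations change only $Q$, so they are $C$-contaminations of the uniform distribution. The conclusion of Lemma C.1 would require $2T$ rounds. Therefore some perturbation has regret greater than $hT/4=\Omega((TC)^{1/3})$. ∎

### C.3 Proof of Theorem 5.2

Let $D$ be uniform, so that $\Delta(p)=(p-\frac12)^2$. Fix $C\in[T^{3/4},T]$ and put
$$b=\tfrac12\sqrt{C/T},\qquad g(p)=\tfrac12\big(b-|p-\tfrac12|\big)_+,\qquad\mu=\int g=\frac{C}{8T}.$$
Let $D'$ have density $(1-g)/(1-\mu)$. Its revenue curve vanishes at $0$ and $1$ and has a Lipschitz derivative. Almost everywhere, its second derivative is
$$\frac{-2+2g(p)+pg'(p)}{1-\mu}\in[-3,-1].$$
Thus $D'$ is $(\frac12,3)$-smooth, and $D$ is a $C$-contamination of $D'$ whose contaminating part has density $g$.

Set
$$d^2=\kappa(TC)^{1/3}/T,\qquad I=(\tfrac12+d,\tfrac12+2d],\qquad h=4d^2,\qquad\rho=b/4.$$
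For large $T$ we have $b\ge1024d$. It follows that $\rho d\ge64h$. On $I$, we also have $g\ge\rho$, $d^2\le\Delta\le h$ and $S\in[\frac14,\frac12]$.

The perturbations are again $C$-contaminations of $D'$, so their regret is at most $\kappa(TC)^{1/3}=hT/4$. By Lemma C.1, the prices posted in $I$ contribute at least
$$d^2\cdot\frac{c_0\rho d}{h^3}=\frac{c_0b}{256d^3}=\Omega\big(\kappa^{-3/2}\sqrt T\big)$$
to the regret under $D$.

Apply this with $C=T/64^j$ for integers $0\le j\le(\log_2T)/24$. Each step halves $d$, so the intervals are disjoint. The base distribution is uniform for every $j$, so the contributions add. ∎

### C.4 Proof of Theorem 5.3

Put $h=4R/T\le1/1024$ and $\eta=16h$. Let $S(p)=1/\max\{1,4p+\eta\}$ on $[0,1]$. This distribution is regular, with $p^\star=1$ and $r^\star=1/(4+\eta)\ge\frac15$.

On $I=(\frac12,\frac34]$, its density is at least $\rho=\frac14$, its demand lies in $[\frac14,\frac12]$, and
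$$\Delta(p)=\frac{\eta(1-p)}{(4+\eta)(4p+\eta)}\in[h/5,\,h].$$
Here $\rho d=\frac1{16}\ge64h$, and every perturbation has regret at most $R=hT/4$. By Lemma C.1, the regret under $D$ is at least $\frac h5\cdot\frac{c_0}{16h^3}=\Omega(T^2/R^2)$. ∎

### C.5 Proof of Theorem 5.4

Put $d=C/(2T)\le1/384$. On $[0,\frac12+2d]$, let $D'$ have demand $e^{-p}$ and let $D$ have demand $e^{-p-(p-1/2)_+}$. Both demands vanish above $\frac12+2d$. Both distributions are MHR, with optimal revenue at least $\frac14$.

Comparing densities and the atoms at $\frac12+2d$ shows that $D-e^{-2d}D'$ is a nonnegative measure. Its mass is at most $2d$, and its density on $I=(\frac12+d,\frac12+2d]$ is at least $e^{-1/2-4d}\ge\frac12$. With $\rho=\frac12$, all perturbations of $D$ are therefore $C$-contaminations of $D'$.

Under $D$ we have $p^\star=\frac12$ and $r^\star=e^{-1/2}/2$. On $I$, the demand lies in $[\frac12,\frac78]$ and $r(p)=r^\star xe^{1-x}$ with $x=2p$. The integral in (6) gives $d^2/5\le\Delta\le3d^2$ there.

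Take $h=3d^2$, so that $\rho d\ge64h$ and $hT/4=3C^2/(16T)$. By Lemma C.1, the regret under $D$ is $\Omega(d^2\cdot d/d^6)=\Omega((T/C)^3)$. ∎
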